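\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HH}{\mathsf H}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}

\title{Nearly Tight Oracle Complexity of Sharp Linear Programming:\\
Superlinear Rates and Finite Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
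Lu and Yang proved linear convergence for a stochastic linear programming (LP) method that samples rows and columns of the constraint matrix $A$ and occasionally computes a full gradient. We show how far this rate can be improved. We count accesses to $A$, leave other computation free, and take the worst case over all dimensions. The LPs are in standard form and are $\alpha$-sharp on a ball about the origin of radius at least eight times the norm of the smallest optimal solution. Let $\kappa_F=\|A\|_F/\alpha$.

We prove that every randomized algorithm that uses $M\ge1$ full gradients and reads $S$ rows and columns has relative error at least $\exp(-\mathcal O(1+M\sqrt{M+S}/\kappa_F))$ with constant probability, as long as $M+S\le(\kappa_F/66)^2$. An algorithm attains this superlinear rate with $S$ replaced by $S/\log(S+2)$. We also prove that the convergence ends: with high probability, the LP formed by $\mathcal O(\kappa_F^2\log(2\kappa_F))$ rows and columns, sampled independently by squared length, yields an exact primal solution of the original LP. For $\kappa_F$ above and $\epsilon$ below absolute constants, relative error $\epsilon$ therefore takes $\Theta(\min\{(\kappa_F\log\frac1\epsilon)^{2/3},\kappa_F^2\})$ full gradients alone, or $\Theta(\kappa_F^2\log\min\{\frac1\epsilon,\kappa_F\})$ such samples alone.
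\end{abstract}

\section{Introduction}

First-order methods for linear programming (LP) touch the constraint matrix only through matrix-vector products. Stochastic first-order methods replace most of these products by single rows and columns. For both, a basic question is how many such accesses a given accuracy requires.

We study this question for the standard-form LP and its primal-dual formulation,
\begin{equation}\label{eq:lp}
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad
\min_{x\ge0}\max_{y\in\RR^m}\ \mathcal L(x,y)=c^Tx+y^T(b-Ax),
\end{equation}
where $A\in\RR^{m\times n}$. Lu and Yang \cite{LY} solve \eqref{eq:lp} by a restarted stochastic extragradient method, RsEGM. Their main stochastic oracle, Oracle II, draws one row and one column with probabilities proportional to their squared lengths. From time to time the method also takes a \emph{snapshot}, that is, it evaluates the full gradient. If the LP is $\alpha$-sharp, RsEGM converges linearly, up to logarithmic factors, at a rate governed by
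\[
\kappa_F=\|A\|_F/\alpha .
\]

They complement this with a lower bound $\Omega(\frac L\alpha\log\frac1\epsilon)$ for stochastic span-respecting methods, where $L$ is the mean-square Lipschitz constant of the oracle. That bound is proved for a specially built oracle with $L$ of order $\|A\|_2$, on instances whose dimension grows with the number of iterations. For Oracle II we have $L=\|A\|_F$, and $\kappa_F$ is unbounded on those instances. So the best rate in terms of $\kappa_F$ is left open.

We show that this rate is not linear. Up to a logarithm of $S$, an optimal method that takes $M$ snapshots and reads $S$ rows and columns gains on the order of
\begin{equation}\label{eq:law}
\frac{M\sqrt{M+S}}{\kappa_F}
\end{equation}
digits of accuracy, until $M+S$ reaches order $\kappa_F^2$. At that point it returns an exact solution. The proofs rest on two ideas.

The first gives the lower bound. A bound on $\|A\|_F$ charges the adversary for every dimension it uses. To match \eqref{eq:law} we need a linear system that is hard for all randomized algorithms in a dimension only \emph{proportional} to the number of products. In such a dimension, the errors of near-orthogonality arguments are no longer negligible. We use a complex Haar unitary matrix instead. Every answer then carries a uniform random phase, and Jensen's formula controls the progress of any algorithm.

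The second gives finite termination. Sharpness implies that a non-optimal point with no duality gap violates constraints of substantial total Frobenius weight. We turn this into a potential that decays geometrically under sampling and cannot take small positive values. Hence the potential reaches zero. The resulting bound is the coupon collector's bound with $6\kappa_F^2$ coupons. It needs no uniqueness, non-degeneracy or low rank.

Table \ref{tab:lp} compares the oracle counts. They are not flop counts: between oracle calls, our algorithms exactly solve auxiliary problems built from the data already seen.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Result & Snapshots $M$ & Rows and columns $S$\\ \hline
Deterministic restart \cite{AHLL} & $\mathcal O(\kappa_F\ell)$ & $0$\\ \hline
RsEGM, Oracle II \cite{LY} & $\widetilde{\mathcal O}(\ell+\sqrt p\,\kappa_F\ell^5)$ & $\widetilde{\mathcal O}(\kappa_F\ell^5/\sqrt p)$\\ \hline
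This paper, snapshots only & $\Theta(\min\{(\kappa_F\ell)^{2/3},\kappa_F^2\})$ & $0$\\ \hline
This paper, Oracle II only & $0$ & $\Theta(\kappa_F^2\min\{\ell,\log\kappa_F\})$\\ \hline
This paper, necessary ($M\ge1$) & \multicolumn{2}{c|}{$M+S\gtrsim\kappa_F^2\min\{1,\ell^2/M^2\}$}\\ \hline
This paper, sufficient ($M\ge1$) & \multicolumn{2}{c|}{$M+S/\log(S+2)\gtrsim\kappa_F^2\min\{1,\ell^2/M^2\}$}\\ \hline
\end{tabular}
\caption{Oracle calls to reach relative error $\epsilon$ with constant probability on sharp LPs, for large $\kappa_F$ and small $\epsilon$. Here $\ell=\log(1/\epsilon)$ and $p$ is the snapshot probability of RsEGM. The first row uses $\|A\|_2\le\|A\|_F$.}
\label{tab:lp}
\end{table}

\subsection{Summary of Contributions}

Under Assumptions \ref{ass:problem} and \ref{ass:oracle} below, we prove the following.

(i) \emph{Finite termination.} With probability $1-\delta$, any number $S\ge6\kappa_F^2\log(6\kappa_F^2/\delta)$ of calls to Oracle II determines an exact primal-dual solution, with no snapshot. For an exact primal solution, it is enough to solve the LP on the sampled submatrix (Theorem \ref{thm:sample}). Alternatively, $\mathcal O(\kappa_F^2)$ snapshots suffice with probability $0.9$ (Theorem \ref{thm:aggregate}).

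(ii) \emph{A superlinear rate.} A restarted method attains \eqref{eq:law} with $S/\log(S+2)$ in place of $S$ (Theorem \ref{thm:rate}).

(iii) \emph{Lower bounds for all randomized algorithms.} For $M\ge1$ and $M+S\le(\kappa_F/66)^2$, no algorithm beats \eqref{eq:law} by more than a constant factor and an additive constant, even if it chooses its rows and columns adaptively (Theorem \ref{thm:lower}). If only Oracle II is used, the factor $\log\kappa_F$ in (i) is necessary (Theorem \ref{thm:coupon}).

\subsection{Assumptions}

Let $\Z=\RR^n_+\times\RR^m$ and $W_r(z)=\{\hat z\in\Z:\|\hat z-z\|\le r\}$. The normalized duality gap \cite{AHLL} of $z=(x,y)\in\Z$ is
\[
\rho_r(z)=\frac1r\max_{\hat z\in W_r(z)}\big\{\mathcal L(x,\hat y)-\mathcal L(\hat x,y)\big\}.
\]
Let $\Z^*=\mathcal X^*\times\mathcal Y^*$ be the optimal set, $z^*=(x^*,y^*)$ its point of least norm, and $R_0=\|z^*\|$. A point $z$ has \emph{relative error} at most $\epsilon$ if $\dist(z,\Z^*)\le\epsilon R_0$. We need the sharpness condition of \cite{AHLL,LY} at one radius only.

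\begin{ass}\label{ass:problem}
$A\ne0$, $\Z^*\neq\varnothing$ and $\kappa_F\ge1$. With $\alpha=\|A\|_F/\kappa_F$, there is a positive $R\ge8R_0$ such that
\[
\alpha\dist(z,\Z^*)\le\rho_R(z)\qquad\text{for all }z\in W_R(0).
\]
\end{ass}

\begin{ass}\label{ass:oracle}
An algorithm is given $b$, $c$, $\kappa_F$, and the Euclidean norms of the rows and columns of $A$. It may use randomness and unlimited exact computation. It accesses $A$ in the following ways.

(i) A \emph{snapshot} returns $(Ax,A^Ty)$ for chosen $x\in\RR^n$ and $y\in\RR^m$.

(ii) A \emph{read} returns one chosen row $A_{i\cdot}$ and one chosen column $A_{\cdot j}$.

(iii) A \emph{sample} is a read in which $i$ and $j$ are drawn independently, with probabilities $\|A_{i\cdot}\|^2/\|A\|_F^2$ and $\|A_{\cdot j}\|^2/\|A\|_F^2$. The algorithm sees $i$ and $j$.
\end{ass}

A sample is a call to Oracle II of \cite{LY}. One read also simulates a call to their Oracle I (a uniform row and column) or Oracle IV (two entries drawn by squared magnitude).

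\subsection{Related Literature}

\textbf{Stochastic primal-dual methods.}
RsEGM combines variance reduction \cite{CJST,AM} with the restart scheme of \cite{AHLL}. Later work proves linear rates for related methods under error bounds \cite{NGK,XL}. Lower bounds for finite-sum minimax problems \cite{HXZ} concern span-respecting methods and let the adversary choose the components. Here the components are the rows and columns of $A$.

\textbf{Matrix-vector complexity.}
Lower bounds for deterministic linear solvers are classical \cite{Nem}. For randomized solvers, Braverman et al.\ \cite{BHSW} treat positive definite systems, with a polylogarithmic loss and without the factor $\log(1/\epsilon)$. Derezi\'nski, Epperly and Meyer \cite{DEM} prove that $\Omega(\kappa\log(1/\epsilon))$ products are needed at condition number $\kappa$, in dimension above $\kappa^6$, and they ask about smaller dimensions. Shamir \cite{Sh} needs dimension of order $T^2$ against $T$ products. Through $\|A\|_F\le\sqrt n\|A\|_2$, that dimension gives the exponent $1/2$ where we obtain $2/3$. Our Lemma \ref{lem:haar} works in dimension $\mathcal O(T)$. It measures distance to the solution, whereas \cite{DEM,Sh} measure the residual. Like them, we use the fact that the unexplored part of a Haar matrix is again Haar.

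\textbf{Rates under a Frobenius bound.}
The conjugate gradient method converges superlinearly when few singular values are large \cite{AL}. Karmarkar, O'Carroll and Sidford \cite{KOS} obtain the exponent $2/3$ for Euclidean matrix games by learning a low-rank model of the matrix. Theorem \ref{thm:rate} follows the same principle. Its superlinear phase is assembled from known tools: randomized low-rank approximation \cite{HMT,DKM,CMM}, Tseng's splitting \cite{Ts}, and restarts \cite{AHLL}.

\textbf{Sampling linear programs.}
Random projections onto constraints converge linearly under an error bound \cite{SV,LL,Ned}. Theorem \ref{thm:sample}(a) is that argument. Clarkson's algorithm \cite{Cl} is exact, but it is adaptive and its sample size depends on the dimension. The guarantees for one-shot column sampling \cite{AkM} and random aggregation of rows \cite{VPL} are approximate. The bounds of \cite{HLO} for a point to lie in the convex hull of a sample depend on the dimension. The potential in Proposition \ref{prop:halfspace} is modeled on the statistical dimension of a cone \cite{ALMT}, with the Gaussian vector replaced by a random constraint normal.

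\subsection{Notations}

Logarithms are natural, and $\log^+=\max\{\log,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_2$ for the operator norm, $(\cdot)_+$ for the positive part, and $\proj_K$ for the projection onto $K$. The optimal value of \eqref{eq:lp} is $\OPT$. The conjugate transpose of $v$ is $v^\HH$. The symbols $c_0,C_0,C_1,\dots$ and the constants in $\mathcal O$, $\Omega$, $\Theta$ and $\gtrsim$ are positive and absolute.

\section{Preliminaries}

\subsection{Sharpness and the KKT Residual}

Let $F(z)=(c-A^Ty,\,Ax-b)$. A direct calculation gives
\begin{equation}\label{eq:gap}
\mathcal L(x,\hat y)-\mathcal L(\hat x,y)=\langle F(z),z-\hat z\rangle
=c^Tx-b^Ty+\hat x^T(A^Ty-c)+\hat y^T(b-Ax).
\end{equation}
This expression is affine in each of $z$ and $\hat z$, and it vanishes at $\hat z=z$. Hence $\rho_r(z)$ is non-increasing in $r$. Define
\[
\Z_0=\{z\in\Z:\ c^Tx\le b^Ty\},\qquad
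e(z)=\big(\|Ax-b\|^2+\|(A^Ty-c)_+\|^2\big)^{1/2}.
\]
The set $\Z_0$ does not depend on $A$, and $\Z^*=\{z\in\Z_0:e(z)=0\}$.

\begin{lem}\label{lem:eb}
Under Assumption \ref{ass:problem}, $\alpha\dist(z,\Z^*)\le\sqrt2\,e(z)$ for all $z\in\Z_0$ with $\|z\|\le3R/8$.
\end{lem}
\begin{proof}
For $\hat z\in W_R(z)$, the right side of \eqref{eq:gap} is at most $\|\hat z\|e(z)\le\frac{11}8Re(z)$, and $\frac{11}8<\sqrt2$.
\end{proof}

\begin{exam}
By \cite[Lemma 5]{AHLL}, every solvable LP is sharp on $W_R(0)$ with constant $1/(H\sqrt{1+4R^2})$, where $H$ is the Hoffman constant of its KKT system. Take $R=8\max\{R_0,1\}$. Then Assumption \ref{ass:problem} holds with $\kappa_F=\mathcal O(1+\|A\|_FH(1+R_0))$. This is the parameter of \cite[Table 2]{LY} for a start at the origin.
\end{exam}

\begin{exam}\label{ex:split}
Let $B$ be square and nonsingular, $w^*=B^{-1}b$, $A=[B,-B]$ and $c=0$. For $x=(x',x'')$ write $w(x)=x'-x''$. Then $\Z^*=\{z\in\Z:w(x)=w^*,\ y=0\}$, $R_0=\|w^*\|$, and
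\begin{equation}\label{eq:split}
\dist(z,\Z^*)^2\ge\tfrac12\|w(x)-w^*\|^2 .
\end{equation}
For $z\in\Z$, adding $(w^*-w(x))_+$ to $x'$ and $(w(x)-w^*)_+$ to $x''$ shows that $\dist(z,\Z^*)^2\le\|w(x)-w^*\|^2+\|y\|^2$. Taking $\hat z-z$ along $((A^Ty)_+,\,b-Ax)$ gives, for every $r>0$,
\[
\rho_r(z)\ge\big(\|B^Ty\|^2+\|B(w(x)-w^*)\|^2\big)^{1/2}\ge\sigma_{\min}(B)\dist(z,\Z^*).
\]
So Assumption \ref{ass:problem} holds for every $\kappa_F\ge\sqrt2\|B\|_F/\sigma_{\min}(B)$.
\end{exam}

\begin{exam}
Assumption \ref{ass:problem} does not bound the rank of $A$. Let $N\ge256$, $A=\mathrm{diag}(1,N^{-1/2}I_N)$, $b=(1,0,\dots,0)$, $c=(0,1,\dots,1)$ and $R=8$. Write $x=(x_1,x')$. On $W_8(0)$ we have $\dist(z,\Z^*)^2=\|x'\|^2+(x_1-1)^2+y_1^2$. Consider three moves: set $x'$ to zero; change $y_1$ by $\pm1$; move $(x_1,y_1)$ halfway to $(1+\operatorname{sign}y_1,0)$. They give gaps of at least $\|x'\|/2$, $|x_1-1|$ and $|y_1|/2$. Thus $\kappa_F=40$ is valid for every $N$.
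\end{exam}

\subsection{Two Results from Randomized Linear Algebra}

\begin{fact}\label{fact:hmt}
Let $k\ge2$, let $\Gamma\in\RR^{n\times2k}$ be standard Gaussian, and let $Q$ be an orthonormal basis of a space containing the range of $A\Gamma$. Then $\EE\|(I-QQ^T)A\|_2\le6.3\|A\|_F/\sqrt k$.
\end{fact}

This follows from \cite[Theorem 10.6]{HMT} with target rank and oversampling both equal to $k$. That theorem gives the bound $(1+\sqrt{k/(k-1)})\sigma_{k+1}(A)+e\sqrt{2/k}\,\|A\|_F$ when $2k\le\min\{m,n\}$. For larger $k$ the error is zero almost surely.

\begin{fact}[{\cite[Theorem 7.7.1]{Tr}}]\label{fact:tropp}
Let $X_1,\dots,X_s$ be independent symmetric matrices with $\EE X_t=0$ and $\lambda_{\max}(X_t)\le L$. Let $V\succeq\sum_t\EE X_t^2$ and $\nu=\|V\|_2>0$. For $u\ge\sqrt\nu+L/3$,
\[
\PP\Big(\lambda_{\max}\big(\textstyle\sum_tX_t\big)\ge u\Big)\le\dfrac{4\tr V}{\nu}\exp\Big(-\dfrac{u^2/2}{\nu+Lu/3}\Big).
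\]
\end{fact}

\section{Finite Termination}

We first give an algorithm that uses samples only and show that it stops at an exact solution. We then do the same with snapshots only.

\subsection{Algorithm}

Algorithm \ref{alg:proj} is a randomized projection method for the KKT system that keeps every constraint it has seen. It has no step size and does not use $\alpha$ or $R$.

\begin{algorithm}[ht]
\caption{Randomized projection with memory}\label{alg:proj}
\begin{algorithmic}[1]
\STATE $z^0=0$
\FOR{$t=0,\dots,S-1$}
\STATE Take a sample $(i,j)$ and set $\Z_{t+1}=\{z\in\Z_t:\ A_{i\cdot}x=b_i,\ A_{\cdot j}^Ty\le c_j\}$
\STATE $z^{t+1}=\proj_{\Z_{t+1}}(z^t)$
\ENDFOR
\RETURN $z^S$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees with Samples Only}

\begin{thm}\label{thm:sample}
Run Algorithm \ref{alg:proj} under Assumption \ref{ass:problem}. Let $I$ and $J$ be the sets of sampled rows and columns.

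(a) $\EE\dist(z^S,\Z^*)^2\le\exp(-S/(2\kappa_F^2))\,R_0^2$.

(b) With probability at least $1-6\kappa_F^2\exp(-S/(6\kappa_F^2))$, both of the following hold. First, $z^S\in\Z^*$. Second, the LP
\begin{equation}\label{eq:sub}
\min\{c_J^Tx_J:\ A_{IJ}x_J=b_I,\ x_J\ge0\}
\end{equation}
has an optimal solution, and each of its optimal solutions, padded with zeros, lies in $\mathcal X^*$.
\end{thm}

\begin{rem}
Computing the sampling probabilities takes $\mathcal O(\nnz(A)+m+n)$ operations. After that, an exact primal solution costs one LP with $\mathcal O(\kappa_F^2\log(2\kappa_F/\delta))$ rows and columns, with failure probability $\delta$. In particular, the term $\nnz(A)\log\frac1\epsilon$ in the flop counts of \cite{LY} is not inherent. The reduction saves work only when this sample size is below $\max\{m,n\}$.
\end{rem}

The theorem comes from a statement about random halfspaces in which the dimension plays no role.

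\begin{prop}\label{prop:halfspace}
Let $\mathcal C\subseteq\RR^N$ be closed and convex, and let $H_1,\dots,H_k$ be closed halfspaces with $\mathcal P=\mathcal C\cap\bigcap_iH_i\ne\varnothing$. Suppose that a probability vector $p$ and $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:reg}
\sum_ip_i\dist(z,H_i)^2\ge\theta\dist(z,\mathcal P)^2\qquad\text{for all }z\in\mathcal C .
\end{equation}
Draw $i_1,\dots,i_S$ independently from $p$, and let $\mathcal P_S=\mathcal C\cap H_{i_1}\cap\dots\cap H_{i_S}$. Then
\[
\PP(\mathcal P_S\ne\mathcal P)\le\theta^{-1}(1-\theta)^S .
\]
\end{prop}

For $\mathcal C=\RR^k_+$, $H_i=\{z:z_i\le0\}$ and $p_i=\theta=1/k$, this is the coupon collector's problem. So the threshold $\theta^{-1}\log\theta^{-1}$ is asymptotically sharp, including its constant.

\begin{proof}
Translate so that $0$ is in the relative interior of $\mathcal P$, and let $V$ be the linear span of $\mathcal P$. Write $H_i=\{z:\langle a_i,z\rangle\le\beta_i\}$ with $\|a_i\|=1$ and $\beta_i\ge0$. Let $E=\{i:\beta_i=0\}$ and $\pi=\sum_{i\in E}p_i$. For $i\in E$ we have $a_i\perp V$.

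\emph{Step 1: the sample forces $\mathcal P_S\subseteq V$.}
Let $\Pi$ be the projection onto $V^\perp$, and let $K_0$ be the closed convex cone generated by $\Pi\mathcal C$. Take $z\in\mathcal C$ and a small $s>0$. The point $sz$ lies in $\mathcal C$ and in every $H_i$ with $i\notin E$, and $\dist(sz,\mathcal P)\ge s\|\Pi z\|$. Apply \eqref{eq:reg} at $sz$. By homogeneity and continuity,
\begin{equation}\label{eq:cone}
\sum_{i\in E}p_i\langle a_i,d\rangle_+^2\ge\theta\|d\|^2\qquad\text{for all }d\in K_0 .
\end{equation}
Let $K_t=K_{t-1}\cap H_{i_t}$ if $i_t\in E$, and $K_t=K_{t-1}$ otherwise. Then $\Pi\mathcal P_S\subseteq K_S$.

Fix a unit vector $v$ and put $d_t=\proj_{K_t}(v)$. Since $d_{t+1}\in K_t$,
\[
\|v-d_{t+1}\|^2\ge\|v-d_t\|^2+\|d_t-d_{t+1}\|^2 .
\]
Since $K_t$ is a cone, $\|v-d_t\|^2=1-\|d_t\|^2$, and likewise for $t+1$. Hence $\|d_{t+1}\|^2\le\|d_t\|^2-\|d_t-d_{t+1}\|^2$. If $i_{t+1}=i\in E$, then $\|d_t-d_{t+1}\|\ge\langle a_i,d_t\rangle_+$. So \eqref{eq:cone} gives $\EE\|d_S\|^2\le(1-\theta)^S$. We apply this with $v=a_i$ for each $i\in E$ and obtain
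\[
\EE\Psi\le\pi(1-\theta)^S,\qquad\text{where}\quad\Psi=\sum_{i\in E}p_i\|\proj_{K_S}(a_i)\|^2 .
\]
If $K_S$ contains a unit vector $d$, then $\|\proj_{K_S}(a_i)\|\ge\langle a_i,d\rangle_+$, and \eqref{eq:cone} gives $\Psi\ge\theta$. By Markov's inequality,
\begin{equation}\label{eq:step1}
\PP(\mathcal P_S\not\subseteq V)\le\PP(K_S\neq\{0\})\le\pi\theta^{-1}(1-\theta)^S .
\end{equation}

\emph{Step 2: the sample forces $\mathcal P_S\cap V=\mathcal P$.}
In this step, interiors and boundaries are relative to $V$. Each $H_i\cap V$ is either $V$ or a halfspace of $V$ with $0$ in its interior. The second case requires $i\notin E$. Among these halfspaces, choose a minimal family $\mathcal G$ with $\mathcal C\cap V\cap\bigcap_{G\in\mathcal G}G=\mathcal P$. For $G\in\mathcal G$, let $p(G)$ be the total probability of the indices $i$ with $H_i\cap V=G$. We claim that $p(G)\ge\theta$.

Let $D$ be the intersection of $\mathcal C\cap V$ with the other members of $\mathcal G$. It has $0$ in its interior, and by minimality it contains a point outside $G$. Hence $\operatorname{int}D\cap\partial G$ is a nonempty open subset of the hyperplane $\partial G$. It is contained in $D\cap G=\mathcal P$. Choose $q$ in this set that lies on none of the finitely many hyperplanes $\partial(H_i\cap V)$ different from $\partial G$.

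Let $u\in V$ be the outer unit normal of $G$. For small $s>0$, the point $z=q+su$ lies in $\mathcal C$ and has $\dist(z,\mathcal P)=s$. It violates only those $H_i$ with $H_i\cap V=G$, and $\dist(z,H_i)\le s$ for each of them. Now \eqref{eq:reg} proves the claim.

Different members of $\mathcal G$ correspond to disjoint sets of indices outside $E$, so $|\mathcal G|\le(1-\pi)/\theta$. The sample misses a given member with probability at most $(1-\theta)^S$. Therefore
\[
\PP(\mathcal P_S\cap V\ne\mathcal P)\le(1-\pi)\theta^{-1}(1-\theta)^S .
\]
Adding \eqref{eq:step1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Let $\mathcal B$ be the closed ball of radius $R/4$ about $z^*$, and let $\mathcal C=\Z_0\cap\mathcal B$. Lemma \ref{lem:eb} applies on $\mathcal C$. Zero rows and columns can be ignored, because their constraints always hold when $\Z^*\ne\varnothing$.

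(a) Since $\Z^*\subseteq\Z_{t+1}$, we have $\|z^{t+1}-z\|^2\le\|z^t-z\|^2-\|z^{t+1}-z^t\|^2$ for every $z\in\Z^*$. In particular $\|z^t-z^*\|\le R_0$, so $z^t\in\mathcal C$. The two new constraints involve different variables, so
\[
\|z^{t+1}-z^t\|^2\ge\frac{(A_{i\cdot}x^t-b_i)^2}{\|A_{i\cdot}\|^2}+\frac{(A_{\cdot j}^Ty^t-c_j)_+^2}{\|A_{\cdot j}\|^2}.
\]
The conditional mean of the right side is $e(z^t)^2/\|A\|_F^2\ge\dist(z^t,\Z^*)^2/(2\kappa_F^2)$. This proves (a).

(b) A sample supplies three halfspaces: $A_{i\cdot}x\le b_i$, $A_{i\cdot}x\ge b_i$ and $A_{\cdot j}^Ty\le c_j$. Let $H$ be one of the three, chosen uniformly. Then $\EE\dist(z,H)^2=e(z)^2/(3\|A\|_F^2)$. The intersection of $\mathcal C$ with all possible halfspaces is $\mathcal P=\Z^*\cap\mathcal B$. Projection onto $\Z^*$ maps $\mathcal B$ into itself, so $\dist(z,\mathcal P)=\dist(z,\Z^*)$ on $\mathcal C$. Thus \eqref{eq:reg} holds with $\theta=1/(6\kappa_F^2)$. By Proposition \ref{prop:halfspace}, with the stated probability,
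\begin{equation}\label{eq:same}
\Z_S\cap\mathcal B=\Z^*\cap\mathcal B .
\end{equation}
On this event $z^S\in\Z^*$. We draw two more consequences from it.

Suppose that $x\ge0$, $A_{I\cdot}x=b_I$ and $c^Tx\le\OPT$. For small $s>0$, the point $(x^*+s(x-x^*),y^*)$ lies in $\Z_S\cap\mathcal B$. By \eqref{eq:same} it is optimal. Hence $Ax=b$, and so $x\in\mathcal X^*$.

Suppose that $A_{\cdot J}^Ty\le c_J$ and $b^Ty>\OPT$. For small $s>0$, the point $(x^*,y^*+s(y-y^*))$ lies in $\Z_S\cap\mathcal B$ and has dual value above $\OPT$. This contradicts \eqref{eq:same}. So $\max\{b^Ty:A_{\cdot J}^Ty\le c_J\}=\OPT$. By LP duality, some point of $\mathcal X^*$ is supported on $J$.

The second consequence gives a feasible point of \eqref{eq:sub} with value $\OPT$. The first shows that every feasible point of \eqref{eq:sub} with value at most $\OPT$ pads to a point of $\mathcal X^*$.
\end{proof}

\subsection{Guarantees with Snapshots Only}

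Snapshots remove the logarithm. The reason is that projecting away a part of $A$ smaller than the sharpness constant causes no error at all.

\begin{thm}\label{thm:aggregate}
Suppose Assumption \ref{ass:problem} holds. Let $Q$ have orthonormal columns, with $b$ in its range and $\|(I-QQ^T)A\|_2\le\alpha/4$. Then
\begin{equation}\label{eq:agg}
\min\{c^Tx:\ Q^TAx=Q^Tb,\ x\ge0\}
\end{equation}
has an optimal primal-dual pair, and $(x,Qv)\in\Z^*$ for every such pair $(x,v)$. Consequently, $\mathcal O(\kappa_F^2)$ snapshots give a point of $\Z^*$ with probability at least $0.9$.
\end{thm}

\begin{proof}
We first find a point of $\mathcal Y^*$ in the range of $Q$. Starting from $y_0=y^*$, set
\[
y_t'=QQ^Ty_t,\qquad y_{t+1}=\proj_{\mathcal Y^*}(y_t'),\qquad\delta_t=\|y_t-y_t'\| .
\]
Since $b^Ty_t'=b^Ty_t=\OPT$, we have $(x^*,y_t')\in\Z_0$. Moreover $e(x^*,y_t')\le\|A^T(y_t-y_t')\|\le\alpha\delta_t/4$. If $\|y_t'\|\le2\|y^*\|$, then Lemma \ref{lem:eb} applies and gives
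\[
\delta_{t+1}\le\|y_{t+1}-y_t'\|\le\delta_t/2,\qquad\|y_{t+1}'\|\le\|y_t'\|+\delta_t/2 .
\]
Both $\|y_0'\|$ and $\delta_0$ are at most $\|y^*\|$, so by induction these bounds hold for all $t$. Hence $y_t$ converges to some $y_\infty\in\mathcal Y^*$ in the range of $Q$. The pair $(x^*,Q^Ty_\infty)$ is optimal for \eqref{eq:agg}.

Now let $(x,v)$ be any optimal pair of \eqref{eq:agg}. Then $A^TQv\le c$ and $c^Tx=b^TQv\le\OPT$. It remains to show that $Ax=b$. Put $x_s=x^*+s(x-x^*)$ and $x'=\proj_{\mathcal X^*}(x_s)$. For small $s>0$, Lemma \ref{lem:eb} applies to $(x_s,y^*)$. Since $Q^T(Ax_s-b)=0$, it gives
\[
\alpha\|x_s-x'\|\le\sqrt2\|Ax_s-b\|=\sqrt2\|(I-QQ^T)A(x_s-x')\|\le\tfrac\alpha2\|x_s-x'\| .
\]
Hence $x_s=x'$, and therefore $Ax=b$.

For the last claim, let $k=\lceil(252\kappa_F)^2\rceil$ and let $Q$ span the columns of $[A\Gamma,\,b]$. By Fact \ref{fact:hmt} and Markov's inequality, $Q$ meets the hypothesis with probability at least $0.9$. Computing $A\Gamma$ and $A^TQ$ takes at most $4k+1$ snapshots.
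\end{proof}

\section{Superlinear Convergence}

This section treats budgets that are too small for an exact solution. We spend part of the budget on a model $\tilde A$ of $A$. The remaining snapshots only have to correct for $A-\tilde A$.

\subsection{Algorithm}

Let $\tilde F$ be the operator $F$ with $\tilde A$ in place of $A$. The difference $\Delta=F-\tilde F$ is linear, it has norm $\|A-\tilde A\|_2$, and one snapshot evaluates it. Algorithm \ref{alg:model} is Tseng's splitting \cite{Ts} with restarts. Line 5 is a strongly monotone variational inequality. It has a unique solution, and once $\Delta w_k$ is known it needs no access to $A$.

\begin{algorithm}[ht]
\caption{Restarted splitting with model $\tilde A$ and parameters $\lambda,K,T$}\label{alg:model}
\begin{algorithmic}[1]
\STATE $z^0=0$
\FOR{$t=0,\dots,T-1$}
\STATE $w_0=z^t$
\FOR{$k=0,\dots,K-1$}
\STATE Find $z_k\in\Z$ with $\langle\tilde F(z_k)+\Delta w_k+\lambda(z_k-w_k),\,z_k-u\rangle\le0$ for all $u\in\Z$
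\STATE $w_{k+1}=z_k-\lambda^{-1}\Delta(z_k-w_k)$
\ENDFOR
\STATE $z^{t+1}=\frac1K\sum_{k<K}z_k$
\ENDFOR
\RETURN $z^T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}

\begin{thm}\label{thm:rate}
Let $M\ge1$, $S\ge0$ and $d=M+S/\log(S+2)$. Under Assumptions \ref{ass:problem} and \ref{ass:oracle}, there is an algorithm with at most $M$ snapshots and $S$ reads whose output $z$ satisfies, with probability at least $0.9$,
\[
\dist(z,\Z^*)\le
\begin{cases}
2\exp\big(-c_0M\sqrt d/\kappa_F\big)R_0, & d<C_0\kappa_F^2,\\
0, & d\ge C_0\kappa_F^2 .
\end{cases}
\]
\end{thm}

\begin{rem}
Ignoring logarithms, RsEGM trades the two resources along the curve $MS\approx\kappa_F^2$. Theorem \ref{thm:rate} moves this to $M^2(M+S)\approx\kappa_F^2$.
\end{rem}

The proof uses two lemmas. The first builds the model.

\begin{lem}\label{lem:model}
With at most $M/2$ snapshots and $S$ reads, one can compute $\tilde A$ such that $\|A-\tilde A\|_2\le C_1\|A\|_F/\sqrt d$ with probability at least $0.9$.
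\end{lem}

\begin{proof}
If $d\le40$, take $\tilde A=0$. If $d>40$ and $M\ge d/2$, take $\tilde A=QQ^TA$, where $Q$ spans the range of $A\Gamma$ in Fact \ref{fact:hmt} and $k=\lfloor(M-2)/8\rfloor$. In the remaining case $S/\log(S+2)\ge d/2$, and we put $s=\lfloor S/2\rfloor$.

We first record a sampling bound. For a nonzero matrix $B$, draw $s$ rows independently by squared length, and rescale each to length $\|B\|_F/\sqrt s$. Call the result $\hat B$. With $\tau_B=200\|B\|_F^2\log(2s)/s$, we have with probability at least $0.99$
\begin{equation}\label{eq:embed}
\tfrac12(B^TB+\tau_BI)\preceq\hat B^T\hat B+\tau_BI\preceq\tfrac32(B^TB+\tau_BI).
\end{equation}
To prove it, scale so that $\|B\|_F=1$. Let $\Sigma=B^TB$, $\Lambda=(\Sigma+\tau_BI)^{-1/2}$ and $X_t=\Lambda(a_ta_t^T-\Sigma)\Lambda/s$, where $a_t$ is the $t$-th sampled row, normalized to unit length. Put $L=1/(s\tau_B)$ and $V=L(\Lambda\Sigma\Lambda+qq^T)$ for a fixed unit vector $q$. Then
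\[
\|X_t\|_2\le L,\qquad\textstyle\sum_t\EE X_t^2\preceq V,\qquad L\le\|V\|_2\le2L,\qquad\tr V\le L(1+1/\tau_B).
\]
Apply Fact \ref{fact:tropp} to $\pm X_t$ with $u=1/2$. The failure probability is at most $8(1+1/\tau_B)e^{-3s\tau_B/52}<0.01$.

Now let $\tau=\tau_A$. Apply \eqref{eq:embed} to $A^T$. This gives a matrix $D$ of $s$ rescaled columns of $A$, with $\|D\|_F=\|A\|_F$ and $AA^T\preceq2DD^T+\tau I$. So $A$ equals $[\sqrt2D,\ \sqrt\tau I]$ times a contraction. In other words, there is a matrix $Y$ with $\|Y\|_2^2\le2$ and $\|A-DY\|_2^2\le\tau$.

Next apply \eqref{eq:embed} to $B=[A,\,-D]$, for which $\tau_B=2\tau$. The row norms of $B$ are known, so this takes $s$ more reads. Let
\[
\Phi(v,u)=\|Av-Du\|^2+2\tau(\|v\|^2+\|u\|^2),
\]
and let $\hat\Phi$ be the known quadratic form with matrix $\hat B^T\hat B+2\tau I$. The minimizer $u(v)$ of $\hat\Phi(v,\cdot)$ is linear in $v$. Define $\tilde Av=Du(v)$. Then
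\[
\|Av-\tilde Av\|^2\le\Phi(v,u(v))\le2\hat\Phi(v,u(v))\le2\hat\Phi(v,Yv)\le3\Phi(v,Yv)\le21\tau\|v\|^2 ,
\]
and $\tau=\mathcal O(\|A\|_F^2/d)$.
\end{proof}

\begin{lem}\label{lem:restart}
Suppose Assumption \ref{ass:problem} holds, $\lambda>0$, $\|A-\tilde A\|_2\le\lambda/2$ and $K\ge16\lambda/\alpha$. Then Algorithm \ref{alg:model} uses $2KT$ snapshots, and $\dist(z^T,\Z^*)\le2^{-T}R_0$.
\end{lem}

\begin{proof}
By lines 5 and 6, every $u\in\Z$ satisfies
\begin{align}
\langle F(z_k),z_k-u\rangle&\le\lambda\langle w_k-w_{k+1},z_k-u\rangle\notag\\
&=\tfrac\lambda2\big(\|w_k-u\|^2-\|w_{k+1}-u\|^2+\|w_{k+1}-z_k\|^2-\|w_k-z_k\|^2\big)\notag\\
&\le\tfrac\lambda2\big(\|w_k-u\|^2-\|w_{k+1}-u\|^2-\tfrac34\|w_k-z_k\|^2\big).\label{eq:fbf}
\end{align}
Let $R_t=\dist(z^t,\Z^*)$. At $u=\proj_{\Z^*}(z^t)$ the left side is nonnegative. Hence $\|w_k-u\|\le R_t$ and $\|z_k-w_k\|\le2R_t$ for all $k$. It follows that $\|z^{t+1}-z^t\|\le4R_t$.

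Assume inductively that $R_s\le2^{-s}R_0$ for $s\le t$. Then $\|z^{t+1}\|\le8R_0\le R$. If $R_t=0$, then $z^{t+1}=z^t$. Otherwise put $r=4R_t\le R$ and average \eqref{eq:fbf} over $k$. Since \eqref{eq:gap} is affine in $z$,
\[
\alpha R_{t+1}\le\rho_R(z^{t+1})\le\rho_r(z^{t+1})\le\frac{\lambda(2r)^2}{2Kr}=\frac{8\lambda R_t}K\le\frac{\alpha R_t}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Suppose $d\ge C_0\kappa_F^2$, with $C_0$ large. If $M\ge d/2$, use Theorem \ref{thm:aggregate}. Otherwise $S\ge\frac12C_0\kappa_F^2\log(S+2)$. This implies $S\ge6\kappa_F^2\log(60\kappa_F^2)$, and we use Theorem \ref{thm:sample}.

Suppose $d<C_0\kappa_F^2$. Build $\tilde A$ by Lemma \ref{lem:model}. Run Algorithm \ref{alg:model} with $\lambda=2C_1\|A\|_F/\sqrt d$, $K=\lceil16\lambda/\alpha\rceil=\mathcal O(\kappa_F/\sqrt d)$ and $T=\lfloor M/(4K)\rfloor$. Lemma \ref{lem:restart} gives the claim.
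\end{proof}

\section{Lower Bounds}

The bounds of this section hold for every algorithm allowed by Assumption \ref{ass:oracle}. We place no span condition on the queries or on the output.

\begin{thm}\label{thm:lower}
Let $M\ge1$ and $S\ge0$ satisfy $M+S\le(\kappa_F/66)^2$. For every algorithm with at most $M$ snapshots and $S$ reads, there is an LP with $\mathcal O(M+S)$ rows and columns that satisfies Assumption \ref{ass:problem} and on which, with probability at least $0.8$, the output $z$ has
\[
\dist(z,\Z^*)\ge\exp\Big(-C_2-C_2\frac{M\sqrt{M+S}}{\kappa_F}\Big)R_0>0 .
\]
\end{thm}

\begin{thm}\label{thm:coupon}
Let $\kappa_F\ge100$ and $S\le\frac15\kappa_F^2\log\kappa_F$. For every algorithm that accesses $A$ only through $S$ samples, there is an LP that satisfies Assumption \ref{ass:problem} and on which, with probability at least $0.8$, the output $z$ has
\[
\dist(z,\Z^*)\ge\tfrac13\exp(-3S/\kappa_F^2)\,R_0>0 .
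\]
\end{thm}

\begin{cor}\label{cor:tight}
Let $\kappa_F\ge C_3$ and $0\le\epsilon\le1/C_3$. Consider the task of reaching relative error $\epsilon$, with probability at least $2/3$, on every LP that satisfies Assumption \ref{ass:problem}.

(a) If each iteration takes one snapshot, with or without one read, the optimal number of iterations is $\Theta(\min\{(\kappa_F\log\frac1\epsilon)^{2/3},\,\kappa_F^2\})$.

(b) If only samples are allowed, the optimal number of samples is $\Theta(\kappa_F^2\log\min\{\frac1\epsilon,\kappa_F\})$.
\end{cor}

Part (a) combines Theorem \ref{thm:rate} for $S=0$ with Theorem \ref{thm:lower} for $S=M$. Part (b) combines Theorem \ref{thm:sample} and Markov's inequality with Theorem \ref{thm:coupon}.

The main step toward Theorem \ref{thm:lower} is a hard linear system whose dimension is proportional to the number of products.

\begin{lem}\label{lem:haar}
Let $T\ge1$, $N=4T+1$ and $0<\gamma\le e^{-1/T}$. Let $U$ be a Haar unitary matrix on $\CC^N$, let $h_0$ be a fixed unit vector, and put
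\[
w=(I-\gamma U)^{-1}h_0,\qquad\sigma^2=(1-\gamma^2)^{-1}.
\]
Then $\EE\|w\|^2=\sigma^2$. If a randomized algorithm outputs $\hat w$ after at most $T-1$ adaptive products with $U$ or $U^\HH$, then
\[
\EE\log^+\frac{\sigma}{\|\hat w-w\|}\le7T\log\frac1\gamma .
\]
\end{lem}

\begin{proof}
Let $\zeta$ be uniform on the unit circle. We use Jensen's formula in the following form. If $f$ is analytic near the closed unit disc, then
\begin{equation}\label{eq:jensen}
\EE\log|f(\zeta)|\ge\log|f(0)|,\quad\text{with equality if $f$ has no zero in the closed disc.}
\end{equation}
The matrix $\zeta U$ has the same law as $U$. So the terms of $w=\sum_j\gamma^jU^jh_0$ are orthogonal in expectation, and $\EE\|w\|^2=\sigma^2$. For the second claim we fix the randomness of the algorithm.

\emph{Step 1: the unexplored part of $U$.}
Every product reveals a pair $(v,u)$ with $Uv=u$. Let $V_t$ be the span of the first $t$ vectors $v$. The algorithm knows $U$ on $V_t$ and $U^\HH$ on $UV_t$. By subtracting known components, we may assume that the next query is of one of two kinds:
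\begin{itemize}
\item a \emph{forward} query chooses a unit vector $v\in V_t^\perp$ and receives $u=Uv$;
\item a \emph{backward} query chooses a unit vector $u\in(UV_t)^\perp$ and receives $v=U^\HH u$.
\end{itemize}
Redundant or unused queries are replaced by arbitrary ones, so $\dim V_t=t$.

Given the first $t$ pairs, the restriction $U_t:V_t^\perp\to(UV_t)^\perp$ of $U$ is a Haar unitary map. This follows by induction from the invariance of Haar measure, applied to $U_t$ or to its inverse. In particular, the next received vector is uniform on its unit sphere, and its law is unchanged by multiplication by $\zeta$. We write $\EE_t$ for expectation given the first $t$ pairs.

\emph{Step 2: a reduced system.}
Let $w_t=\proj_{V_t^\perp}(w)$. We claim that
\begin{equation}\label{eq:reduced}
w_t=h_t+G_tU_tw_t ,
\end{equation}
where $h_t\in V_t^\perp$ and the linear map $G_t:(UV_t)^\perp\to V_t^\perp$ are determined by the first $t$ pairs, and $\|G_t\|_2\le\gamma$. This holds for $t=0$ with $G_0=\gamma I$.

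For the induction step, write $h=h_t$ and $G=G_t$, and let $(v,u)$ be the next pair. Put $g=v^\HH Gu$ and $P=I-vv^\HH$, so that $|g|\le\gamma<1$. Substitute $w_t=sv+w_{t+1}$ in \eqref{eq:reduced}, and use the component along $v$ to eliminate $s$. This gives \eqref{eq:reduced} at $t+1$, with
\begin{equation}\label{eq:update}
h_{t+1}=Ph+\frac{v^\HH h}{1-g}PGu,\qquad
G_{t+1}y=PGy+\frac{v^\HH Gy}{1-g}PGu\quad(y\perp u).
\end{equation}
For $s'=v^\HH Gy/(1-g)$ we have $G(s'u+y)=s'v+G_{t+1}y$. Thus $|s'|^2+\|G_{t+1}y\|^2\le\gamma^2(|s'|^2+\|y\|^2)$, and so $\|G_{t+1}\|_2\le\gamma$.

\emph{Step 3: the log-determinant does not decrease on average.}
We take determinants in orthonormal bases, so that their moduli are well defined. In bases that begin with $u$ and $v$, the map $G_{t+1}$ is the Schur complement of the entry $g-1$ in $G-vu^\HH$. If $G$ is invertible, then
\[
|\det G_{t+1}|=\frac{|\det(G-vu^\HH)|}{|1-g|}=|\det G|\,\frac{|1-u^\HH G^{-1}v|}{|1-g|}.
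\]
Multiply the received vector by $\zeta$. This multiplies each of $g$ and $u^\HH G^{-1}v$ by $\zeta$ or $\bar\zeta$. By \eqref{eq:jensen},
\begin{equation}\label{eq:g}
\EE_t\log|1-g|=0,\qquad\EE_t\log|1-u^\HH G^{-1}v|\ge0 .
\end{equation}
By induction, $G_t$ is invertible almost surely, and
\begin{equation}\label{eq:det}
\EE\log|\det G_t|\ge-N\log(1/\gamma).
\end{equation}

\emph{Step 4: the vector $h_t$ shrinks slowly.}
Let $k=N-t\ge3$, and suppose $h\ne0$. We show that
\begin{equation}\label{eq:h}
\EE_t\log\|h_{t+1}\|\ge\log\|h\|-\frac{1-\log|\det G|}{k-2}.
\end{equation}
By homogeneity we may take $\|h\|=1$. By \eqref{eq:g} we may replace $h_{t+1}$ by
\[
\tilde h=(1-g)h_{t+1}=Ph+\big[(v^\HH h)PGu-gPh\big].
\]
We will use the following fact. If a uniform unit vector in $\CC^k$ is projected onto a $j$-dimensional subspace, the squared length $\beta$ of the projection has law $\mathrm{Beta}(j,k-j)$. Hence $\EE\log\beta=-\sum_{i=j}^{k-1}1/i$.

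Consider a backward query. Replacing $v$ by $\zeta v$ leaves $P$ unchanged and multiplies the bracket by $\bar\zeta$. Apply \eqref{eq:jensen} to the component of $\tilde h$ along $Ph$. This gives
\[
\EE_t\log\|\tilde h\|\ge\EE_t\log\|Ph\|=-\frac1{2(k-1)},
\]
which implies \eqref{eq:h} because $|\det G|\le1$.

Consider a forward query. Now $v$ is fixed. Write $Ph=\sqrt p\,q$ with a unit vector $q\in V_t^\perp$ orthogonal to $v$, so that $|v^\HH h|^2=1-p$. Let $\Pi$ be the projection onto the orthogonal complement of $v$ and $q$ in $V_t^\perp$. Then
\[
\|\tilde h\|^2=|\sqrt p+\varphi(u)|^2+(1-p)\|\Pi Gu\|^2
\]
for a complex-linear functional $\varphi$. By concavity of the logarithm, and since $\|\Pi Gu\|\le1$,
\[
\log\|\tilde h\|^2\ge p\log|1+\varphi(u)/\sqrt p|^2+\log\|\Pi Gu\|^2 .
\]
The first term is omitted if $p=0$. Otherwise it has nonnegative mean by \eqref{eq:jensen}.

The map $\Pi G$ has $k-2$ nonzero singular values $s_i$. It is obtained from $G$ by deleting two rows of length at most one, so $\prod_is_i\ge|\det G|$. Write the projection of $u$ onto $(\ker\Pi G)^\perp$ as $\sqrt\beta\,u'$, where $u'$ is a uniform unit vector in that space. In the basis of right singular vectors, concavity gives $\log\sum_is_i^2|u_i'|^2\ge\sum_i|u_i'|^2\log s_i^2$. Therefore
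\[
\EE_t\log\|\Pi Gu\|^2\ge-\frac1{k-2}-\frac1{k-1}+\frac{2\log|\det G|}{k-2},
\]
and \eqref{eq:h} follows.

For $t\le2T-2$ we have $k-2\ge2T+1$. Summing \eqref{eq:h} and using \eqref{eq:det}, we find that $h_t\ne0$ almost surely, and
\begin{equation}\label{eq:hsum}
\EE\log\|h_t\|\ge-1-N\log(1/\gamma)\qquad\text{for }0\le t\le2T-1 .
\end{equation}
This holds for every adaptive rule for choosing queries.

\emph{Step 5: from $h_t$ to the error.}
We extend the run of the algorithm. Query number $T$ is a product of $U$ with $\hat w$. Then $\hat w\in V_T$, and so $\|\hat w-w\|\ge\|w_T\|$. For $t=T,\dots,2T-1$, query number $t+1$ is the forward query $v_t=h_t/\|h_t\|$. These $T$ vectors are orthonormal and lie in $V_T^\perp$.

By \eqref{eq:reduced}, $v_t^\HH w=v_t^\HH(I-G_tU_t)^{-1}h_t$. The function $\zeta\mapsto v_t^\HH(I-\zeta G_tU_t)^{-1}h_t$ is analytic near the closed disc, and its value at $0$ is $\|h_t\|$. Since $\zeta U_t$ has the same conditional law as $U_t$, \eqref{eq:jensen} gives $\EE_t\log|v_t^\HH w|\ge\log\|h_t\|$. By the inequality of arithmetic and geometric means,
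\[
\|w_T\|^2\ge\sum_{t=T}^{2T-1}|v_t^\HH w|^2\ge T\prod_{t=T}^{2T-1}|v_t^\HH w|^{2/T}.
\]
Let $Y=\|w_T\|/\sigma$. Since $\gamma\le e^{-1/T}$, we have $\sigma^2\le1+T/2\le3T/2$. With \eqref{eq:hsum}, this gives
\[
\EE\log Y\ge-\tfrac12\log\tfrac32-1-N\log(1/\gamma).
\]
Also $\EE\log^+Y\le\EE Y^2/(2e)\le1/(2e)$. Hence $\EE\log^+(1/Y)\le1.4+N\log(1/\gamma)$. This is at most $7T\log(1/\gamma)$, because $N\le5T$ and $T\log(1/\gamma)\ge1$.
\end{proof}

To account for reads, we place independent copies of this system on a diagonal. A snapshot reaches every copy, but a row or a column reaches only one.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $T=3M+1$, $N=4T+1\le17M$ and $k=1+\lfloor4S/M\rfloor$. Define $\eta$ and $\gamma$ by
\[
1-\eta=\max\Big\{\frac{33\sqrt{M+S}}{\kappa_F},\ \frac1T\Big\}\le\frac12,\qquad\gamma=\eta^2\le e^{-1/T}.
\]
For independent Haar unitary matrices $U^{(1)},\dots,U^{(k)}$ on $\CC^N$, let
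\[
B_l=I-\eta\begin{pmatrix}0&U^{(l)}\\I&0\end{pmatrix},\qquad b_l=\begin{pmatrix}h_0\\0\end{pmatrix}.
\]
The solution of the $l$-th system is $(w^{(l)},\eta w^{(l)})$, where $w^{(l)}=(I-\gamma U^{(l)})^{-1}h_0$. Regard $B_l$ as a real matrix of order $4N$. Its transpose then corresponds to the conjugate transpose. Let $B=\mathrm{diag}(B_1,\dots,B_k)$ and $b=(b_1,\dots,b_k)$, and form the LP of Example \ref{ex:split}.

The matrix $B$ is the identity minus $\eta$ times an orthogonal matrix with zero diagonal. So $\sigma_{\min}(B)\ge1-\eta$, and every row and column of $B$ has norm $\sqrt{1+\eta^2}$. In particular, the data given to the algorithm do not depend on the $U^{(l)}$. Moreover,
\[
2\|B\|_F^2\le16Nk\le272(M+4S)\le33^2(M+S).
\]
Hence Assumption \ref{ass:problem} holds.

A snapshot can be simulated by two products per block with $U^{(l)}$ or its conjugate transpose. A single row or column takes one product in one block. Call a block \emph{light} if at most $M$ of the $2S$ requested rows and columns belong to it. At most $2S/M<k/2$ blocks are not light. A light block receives at most $3M=T-1$ products.

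Let $x$ be the primal output, and let $\hat w^{(l)}$ be the part of $w(x)$ that estimates $w^{(l)}$. Since $\log(1/\gamma)\le3(1-\eta)$,
\[
L:=7T\log(1/\gamma)=\mathcal O\big(1+M\sqrt{M+S}/\kappa_F\big).
\]
Call block $l$ \emph{solved} if it is light and $\|\hat w^{(l)}-w^{(l)}\|<e^{-40L}\sigma$. Fix $l$, treat the other blocks as internal randomness, and stop with output $0$ just before block $l$ ceases to be light. This is an algorithm to which Lemma \ref{lem:haar} applies. By Markov's inequality, block $l$ is solved with probability at most $1/40$.

By Markov's inequality again, at most $k/4$ blocks are solved with probability at least $0.9$. In that case at least $k/4$ blocks are light and not solved. Also $\EE R_0^2\le2k\sigma^2$, so $R_0^2\le20k\sigma^2$ with probability at least $0.9$. When both events hold, \eqref{eq:split} gives
\[
\dist(z,\Z^*)^2\ge\frac k8e^{-80L}\sigma^2\ge\frac{e^{-80L}}{160}R_0^2 .
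\]
This has probability at least $0.8$ over the instance and the algorithm. So it has probability at least $0.8$ for some fixed instance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coupon}]
In Example \ref{ex:split}, let $B$ be diagonal of order $k=\lfloor\kappa_F^2/2\rfloor$ with independent uniform signs, and let $b=(1,\dots,1)$. Assumption \ref{ass:problem} holds, $w^*$ is the vector of signs, and $R_0^2=k$. A sample reveals the signs at two independent uniform positions.

Let $X$ be the number of positions never revealed. Since $k-1\ge0.4\kappa_F^2$, its mean is
\[
\mu=k(1-1/k)^{2S}\ge k\exp(-5S/\kappa_F^2)\ge k/\kappa_F\ge40 .
\]
The indicators that make up $X$ are negatively correlated, so $\operatorname{Var}X\le\mu$. Let $X'$ count the unrevealed positions at which $w(x)$ has the wrong sign, where zero counts as positive. Given the transcript, $X'$ is binomial with parameters $X$ and $1/2$. Hence $\EE X'=\mu/2$ and $\operatorname{Var}X'\le\mu/2$.

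By Chebyshev's inequality, $X'\ge\mu/4$ with probability at least $1-8/\mu\ge0.8$. In that case \eqref{eq:split} gives $\dist(z,\Z^*)^2\ge\mu/8\ge\frac18\exp(-5S/\kappa_F^2)R_0^2$. We fix an instance as before.
\end{proof}

\section{Conclusions}

For LPs that satisfy Assumption \ref{ass:problem}, and with cost measured in accesses to $A$, a linear rate in $\kappa_F$ is not optimal. With snapshots the optimal rate is superlinear. An exact solution needs only $\mathcal O(\kappa_F^2)$ snapshots or $\mathcal O(\kappa_F^2\log(2\kappa_F))$ samples. The bounds are tight up to constants in the two settings of Corollary \ref{cor:tight}.

Two questions remain. When adaptive reads far outnumber snapshots, our upper and lower bounds on the exponent differ by a factor of up to $\sqrt{\log S}$. We also do not know the optimal flop count, since Algorithms \ref{alg:proj} and \ref{alg:model} solve their subproblems exactly.

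\begin{thebibliography}{99}\small
\bibitem{AkM} Y.-C. Akchen and V. V. Mi\v{s}i\'c, \emph{Column-randomized linear programs: performance guarantees and applications}, Oper. Res. (2025).
\bibitem{AM} A. Alacaoglu and Y. Malitsky, \emph{Stochastic variance reduction for variational inequality methods}, COLT, 2022.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014).
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, and M. Lubin, \emph{Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program. 201 (2023).
\bibitem{AL} O. Axelsson and G. Lindskog, \emph{On the rate of convergence of the preconditioned conjugate gradient method}, Numer. Math. 48 (1986).
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020.
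\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford, and K. Tian, \emph{Variance reduction for matrix games}, NeurIPS, 2019.
\bibitem{Cl} K. L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM 42 (1995).
\bibitem{CMM} M. B. Cohen, C. Musco, and C. Musco, \emph{Input sparsity time low-rank approximation via ridge leverage score sampling}, SODA, 2017.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, COLT, 2026. arXiv:2602.04842.
\bibitem{DKM} P. Drineas, R. Kannan, and M. W. Mahoney, \emph{Fast Monte Carlo algorithms for matrices III}, SIAM J. Comput. 36 (2006).
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness}, SIAM Rev. 53 (2011).
\bibitem{HXZ} Y. Han, G. Xie, and Z. Zhang, \emph{Lower complexity bounds of finite-sum optimization problems: the results and construction}, arXiv:2103.08280.
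\bibitem{HLO} S. Hayakawa, T. Lyons, and H. Oberhauser, \emph{Estimating the probability that a given vector is in the convex hull of a random sample}, Probab. Theory Related Fields 185 (2023).
\bibitem{KOS} I. Karmarkar, L. O'Carroll, and A. Sidford, \emph{Solving zero-sum games with fewer matrix-vector products}, FOCS, 2025.
\bibitem{LL} D. Leventhal and A. S. Lewis, \emph{Randomized methods for linear constraints: convergence rates and conditioning}, Math. Oper. Res. 35 (2010).
\bibitem{LY} H. Lu and J. Yang, \emph{Nearly optimal linear convergence of stochastic primal-dual methods for linear programming}, arXiv:2111.05530, version of December 2023.
\bibitem{NGK} T. Nan, Y. Gao, and C. Kroer, \emph{Convergence of SVRG-extragradient for variational inequalities: error bounds and increasing iterate averaging}, arXiv:2306.01796.
\bibitem{Ned} A. Nedi\'c, \emph{Random algorithms for convex minimization problems}, Math. Program. 129 (2011).
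\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity 8 (1992).
\bibitem{Sh} O. Shamir, \emph{A simple complexity lower bound for solving $Ax=b$}, arXiv:2609.10874.
\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. 15 (2009).
\bibitem{Tr} J. A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. 8 (2015).
\bibitem{Ts} P. Tseng, \emph{A modified forward-backward splitting method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000).
\bibitem{VPL} K. Vu, P.-L. Poirion, and L. Liberti, \emph{Random projections for linear programming}, Math. Oper. Res. 43 (2018).
\bibitem{XL} Y. Xiao and H. Liu, \emph{On the convergence of doubly stochastic primal-dual hybrid gradient method}, arXiv:2605.17883.
\end{thebibliography}

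\end{document}
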